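\documentclass[aps,pre,onecolumn,a4paper,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Network geometry and lock-in by skill erosion:\\ expanders versus lattices at weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When reliance on AI erodes skill and people copy better-paid peers, a well-mixed population is bistable, and adoption can be hard to undo. We ask whether this lock-in survives when agents observe only their neighbours in a network. We use the model of Lambiotte, without crowding and with equal rates of learning and erosion. For every strength of selection $0<\beta<1$, we prove that the well-mixed window of bistability contains the window of every infinite regular network, and that on each such network an AI strictly worse than expert work can invade a population of experts. We then determine what remains of the window when $\beta$ is small but independent of population size. On every nonamenable Cayley graph, it converges as $\beta\to0$ to an interval of positive length, whose end points are coalescence probabilities of three random walks. On the lattice $\Z^d$, in every dimension, it shrinks to at most one point. This point is explicit, and approaches half the payoff of an expert when skills adapt slowly. Finally, at weak selection, every large expander of bounded degree, regular or not, has a window of width bounded away from zero. Within it, and away from a tipping point, degree-weighted adoption alone decides the outcome, which resists rare exploration for a time exponential in the size of the population.
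\end{abstract}
\maketitle

\section{Introduction}

People who hand a task to an AI system stop practising it, and there is evidence that their unaided performance then declines~\cite{liu,budzyn}. This loss matters for others too. A colleague who has become poor at independent work is a poor advertisement for it, so that adoption can reinforce itself. Several recent models conclude that a population may become locked into dependence on AI~\cite{lambiotte,frigerio,park}.

Frigerio et al.~\cite{frigerio} and Lambiotte~\cite{lambiotte} derive this conclusion from imitation among agents who each carry their own skill. Let expert work earn $1$ and AI-assisted work earn $b$. Reference~\cite{lambiotte} shows that a lone AI user spreads among experts when $b>1$. A lone non-user, or holdout, spreads among deskilled AI users when $b$ is below a threshold $\theta^*<1$. Between the two thresholds, each state protects itself. These results assume that everyone observes everyone, and Refs.~\cite{lambiotte,park} leave the role of the social network open. The assumption is a strong one for a model with memory. In a large well-mixed population, a rare behaviour never returns to an agent who has just abandoned it. On a network it does so constantly, and finds the skill that it left behind.

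Here, we ask whether irreversibility follows from skill erosion itself or from the pattern of contacts. We show that both are needed.

First, we compare regular networks with the well-mixed population without assuming weak selection (Sec.~\ref{sec:any}). No infinite regular network has a window extending beyond $[\theta^*,1]$, and trees of large degree fill this interval. However, on every such network the threshold of adoption is strictly below $1$. The finding of Ref.~\cite{lambiotte} that erosion affects only the return is thus specific to complete mixing.

Second, we locate the window at weak selection (Sec.~\ref{sec:weak}). On a nonamenable Cayley graph, such as a regular tree of degree at least three, it tends to an interval $[\theta_-,\theta_+]$ of positive length. The midpoint of this interval is $(1+g)/2$, where $g$ is the probability that a random walk is at its starting point after one exponentially distributed memory time. On lattices of any dimension, the window collapses onto the point $(1+g)/2$.

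Third, we turn to finite networks with no symmetry (Sec.~\ref{sec:finite}). At weak selection and bounded degree, a spectral gap is enough to produce lock-in for an exponentially long time.

A contrast between well-connected and low-dimensional networks is known for noisy best response in coordination games~\cite{ellison,montanari}, and for the Ising model in a field~\cite{jonasson}. The general results there rest on a Gibbs measure, whereas the present dynamics is irreversible and has memory and absorbing states. Memory is known to give voter models an effective surface tension~\cite{dallasta}. Coalescing walks give fixation probabilities on any finite graph to first order in selection~\cite{allen}, but this expansion does not control large populations at fixed selection. The closest mathematical work is the theory of voter model perturbations of Cox, Durrett and Perkins~\cite{cdp}, developed for $\Z^d$ with $d\ge3$, with counterparts on tori~\cite{coxdurrett}, on $\Z^2$~\cite{coxperkins} and, for the latent voter model, on random graphs~\cite{huo}. We borrow from it the cubic reaction term and the droplet strategy for $d\ge3$. Its theorems do not cover a continuous skill variable, so we prove the estimates that we need. Our main additional tool is an inequality for interfaces, Eq.~\eqref{eq:key}, which holds on every infinite Cayley graph, recurrent or transient.

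\section{Model}\label{sec:model}

Agents occupy the vertices of a connected graph of bounded degree. We set $p_{ij}=1/\deg(i)$ for neighbours and $p_{ij}=0$ otherwise. We write $P$ for this matrix, and $P_t=e^{t(P-I)}$ for the semigroup of the continuous-time random walk.

Agent $i$ has a behaviour $h_i$, equal to $1$ for a non-user and $0$ for an AI user, and a skill $s_i\in[0,1]$. The payoff $\pi_i$ is $s_i$ for a non-user and $b\in[0,1]$ for an AI user. Each ordered pair of neighbours $(i,j)$ has an independent Poisson clock of rate $2p_{ij}$, and each ring carries an independent mark $\xi$, uniform on $[0,1]$. At a ring, $i$ copies the behaviour of $j$ if
\begin{equation}
\xi\le\tfrac12+\tfrac\beta2(\pi_j-\pi_i),\qquad 0<\beta<1 .
\label{eq:copy}
\end{equation}
Skills obey $\dot s_i=\rho(h_i-s_i)$ with $\rho>0$, that is
\begin{equation}
s_i(t)=e^{-\rho t}s_i(0)+\int_0^t\rho e^{-\rho r}h_i(t-r)\,dr .
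\label{eq:skill}
\end{equation}
This is the model of Ref.~\cite{lambiotte} with peers drawn among neighbours, no crowding, and equal rates of learning and erosion. Our unit of time makes the revision rate equal to $2$, so that $\rho$ is the ratio of timescales used there. Exploration is absent until Sec.~\ref{sec:finite}.

The \emph{dependent state}, with all $(h_i,s_i)=(0,0)$, and the \emph{expert state}, with all $(h_i,s_i)=(1,1)$, are absorbing. On an infinite network, a \emph{finite perturbation} differs from one of them at finitely many agents. Its \emph{minority} is the set of agents with the other behaviour. The minority \emph{invades} if, with positive probability, it never becomes empty; otherwise it \emph{dies out}. A lone holdout is one non-user of skill $0$ in the dependent state, and a lone AI user is one user of skill $1$ in the expert state. The \emph{lock-in window} is
\begin{equation}
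\Lambda=\{b\in[0,1]:\ \text{the minority of every finite perturbation of either state dies out}\}.
\end{equation}

\section{Population dynamics}\label{sec:dynamics}

The dynamics is monotone. After a ring of $(i,j)$, the new value of $h_i$ is a nondecreasing function of $h_i,h_j,s_i,s_j$ and a nonincreasing function of $b$. Equation~\eqref{eq:skill} also preserves order. If two populations use the same clocks and marks, the one that starts with larger $h$ and $s$, and has the smaller $b$, therefore keeps larger $h$ and $s$ for ever.

Selection acts on a tie through the force $F_{ij}=h_i(1-h_j)(s_i-b)$. Equation~\eqref{eq:copy} gives
\begin{equation}
dh=\big[(P-I)h+\beta R\big]dt+dM,\qquad R(i)=\sum_jp_{ij}(F_{ij}+F_{ji}),
\label{eq:sde}
\end{equation}
where $|R|\le1$. The coordinates of $M$ are orthogonal martingales, whose quadratic variations grow at the switching rates of the agents.

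For the rest of this section the network is infinite and $k$-regular. For a finite perturbation, let $n$ be the size of the minority, and let
\[
D=\sum_{i,j}p_{ij}h_i(1-h_j),\qquad Q=\sum_{i,j}p_{ij}h_i(1-h_j)s_i .
\]
Summing Eq.~\eqref{eq:sde} gives
\begin{equation}
\frac{d}{dt}\E n_t=\pm2\beta\,\E(Q_t-bD_t),
\label{eq:drift}
\end{equation}
with the plus sign for a minority of non-users. What competes with $b$ is therefore $Q/D$, the mean skill of non-users at the interface. The next two lemmas, proved in Appendix~\ref{app:local}, turn estimates over a bounded time into statements about all times. We write $\E_0$ for expectation in the neutral model, $\beta=0$.

\begin{lemma}\label{lem:local}
For each $T$ there is $C=C(k,T)$ such that, for every finite perturbation and $t\le T$,
\[
\E D_t\le CD_0,\qquad \operatorname{Var}n_t\le CD_0,\qquad
\big|\E(Q_t-bD_t)-\E_0(Q_t-bD_t)\big|\le C\beta D_0 .
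\]
\end{lemma}

\begin{lemma}\label{lem:criterion}
Fix one absorbing state and constants $c,T>0$. If every finite perturbation of this state satisfies $\max_{t\le T}(\E n_t-n_0)\ge cD_0$, then every nonempty minority invades. If every one satisfies $\min_{t\le T}(\E n_t-n_0)\le-cD_0$, then every minority dies out.
\end{lemma}

\section{Thresholds at any strength of selection}\label{sec:any}

We first recall the holdout threshold of Ref.~\cite{lambiotte}. In an infinite well-mixed dependent population, a holdout of skill $s$ converts AI users at rate $B(s)=1+\beta(s-b)$ and gives up at rate $2-B(s)$. Converts start with skill $0$. Let $N_s$ be the number of converts of a holdout who starts with skill $s$. Events occur at total rate $2$, and each is a conversion with probability $B/2$. Hence $N_s$ increases stochastically with $s$ and decreases with $b$. The threshold $\theta^*\in(0,1)$ is the value of $b$ at which $\E N_0=1$. It tends to $\rho/(1+\rho)$ as $\beta\to0$.

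Let $\|P\|$ denote the norm of $P$ on $\ell^2$.

\begin{theorem}\label{thm:any}
Let the network be infinite and $k$-regular, and let $0<\beta<1$ and $\rho>0$.

(a) If $b<\theta^*$, a lone holdout invades, with at least the probability that it has in the well-mixed population.

(b) There is $\kappa=\kappa(k,\beta,\rho)>0$ such that a lone AI user invades whenever $b>1-\kappa$. Hence $\Lambda\subset[\theta^*,1-\kappa]$.

(c) For each $b\in(\theta^*,1)$ there is $r_0=r_0(b,\beta,\rho)>0$ such that $b\in\Lambda$ whenever $\|P\|<r_0$.
\end{theorem}

The $k$-regular tree has $\|P\|=2\sqrt{k-1}/k$, so that $[\theta^*,1]$ is the smallest closed interval containing all these windows. Part (a) is a one-sided analogue of the isothermal theorem~\cite{lieberman}. A holdout who is sheltered by other non-users converts less often and gives up less often, in equal proportion, but keeps learning at full speed.

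\begin{proof}
(a) Let $z<1$ be the extinction probability of the branching process with offspring law $N_0$, and let $q(s)=\E z^{N_s}$. Then $q(0)=z$, and $q$ is positive and nonincreasing. Integrating along the skill trajectory shows that $q$ is continuously differentiable, with
\[
\rho(1-s)q'/q+B(z-1)+(2-B)(1/q-1)=0 .
\]
Consider $\Pi=\prod_{i:h_i=1}q(s_i)$ on the network, and let $\mathcal L$ be the generator. A conversion of $j$ multiplies $\Pi$ by $q(s_j)\le z$. If $\alpha_i\le1$ is the fraction of AI users among the neighbours of $i$, then
\[
\frac{\mathcal L\Pi}{\Pi}\le\sum_{i:h_i=1}\Big[\rho(1-s)\frac{q'}q+\alpha_i\Big(B(z-1)+(2-B)\big(\tfrac1q-1\big)\Big)\Big]_{s=s_i}
=\sum_{i:h_i=1}(1-\alpha_i)\rho(1-s_i)\frac{q'(s_i)}{q(s_i)}\le0 .
\]
Thus $\Pi$ is a bounded supermartingale. It starts at $z$ and equals $1$ upon extinction, which therefore has probability at most $z$.

(b) Take a tie with $h_i=1$ and $h_j=0$, and a neighbour $l\ne i$ of $j$. Consider the event that the clocks of $i$, $j$ and $l$ ring only twice during $[0,1]$: the clock $(l,j)$ in $[0,\frac13]$ and the clock $(j,i)$ in $[\frac13,\frac23]$, both with $\xi\le(1-\beta)/2$. Its probability is a positive constant. On this event, throughout $[\frac23,1]$, we have $h_j=1$, $h_l=0$ and $1-s_j\ge(1-e^{-\rho/3})e^{-\rho}$. Each tie $(j,l)$ arises from at most $k$ ties $(i,j)$, so that $\int_0^1\E(D_t-Q_t)dt\ge c_1D_0$ with $c_1=c_1(k,\beta,\rho)>0$. For a minority of AI users, Eq.~\eqref{eq:drift} and Lemma~\ref{lem:local} give
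\[
\E n_1-n_0\ge2\beta\,[c_1-C(1-b)]\,D_0 .
\]
Lemma~\ref{lem:criterion} applies when $1-b<c_1/C$.

(c) Consider a minority of non-users. The function $m(s)=\E N_s$ is continuously differentiable and bounded away from zero. It satisfies $\rho(1-s)m'+B-(2-B)m=0$, and $m(0)<1$. Put $W=\sum_ih_im(s_i)$, $S=\sum_is_i$ and $2c=(1-\beta)(1-m(0))$. A non-user whose neighbours were all AI users of skill $0$ would contribute $B(s_i)(m(0)-1)\le-2c$ to $\mathcal LW$. The actual neighbours change the total by at most a constant times $\sum p_{ij}h_i(h_j+s_j)\le\|P\|(n+\sqrt{nS})$. Hence
\begin{equation}
\mathcal LW\le-2cn+C\|P\|(n+S),\qquad \mathcal LS=\rho(n-S).
\label{eq:lyap}
\end{equation}
For small $\|P\|$, the mean of $W+cS/\rho$ decays exponentially, and the minority dies out. For a minority of AI users, take $W=n$ and $S=\sum_i(1-s_i)$. Then $D\ge(1-\|P\|)n$ and $D-Q\le\|P\|\sqrt{nS}$, so that Eq.~\eqref{eq:lyap} holds with $c=\beta(1-b)$.
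\end{proof}

\section{Thresholds at weak selection}\label{sec:weak}

In this section, the network is the Cayley graph of an infinite group with identity $o$. The neighbours of $x$ are the $k$ elements $xv$, where $v$ ranges over a finite symmetric generating set. The graph is nonamenable when $\|P\|<1$~\cite{kesten}. By a \emph{lattice} we mean any Cayley graph of $\Z^d$. We write $p_t(x)=P_t(o,x)$.

\subsection{Three lineages set the thresholds}

For $\beta=0$, behaviours follow the voter model. Tracing who copied whom backwards in time gives random walks that move independently until they meet, and then merge~\cite{liggett}. By Eq.~\eqref{eq:skill}, a skill is the average of an agent's own behaviour an exponential time ago. The force $F_{ij}$ therefore involves three lineages. The lineage $X$ starts at $o$, and $Y$ starts at a uniformly chosen neighbour of $o$. The lineage $Z$, which carries the memory, starts at $o$ after an independent exponential delay $U$ of rate $\rho$. We define the events
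\[
A_-(t)=\{Z_t=X_t\ne Y_t\},\qquad A_+(t)=\{Z_t=Y_t\ne X_t\},\qquad A_0(t)=\{X_t,Y_t,Z_t\text{ distinct}\},
\]
each of which includes $U\le t$.

A tie belongs to the interface only if $X$ and $Y$ have not merged. To condition on this, also on recurrent graphs, we weight by the potential kernel $a(x)=\int_0^\infty[p_t(o)-p_t(x)]dt$, and set
\begin{equation}
\theta_-=\lim_{t\to\infty}\E\big[a(X_t^{-1}Y_t);A_-(t)\big],\qquad
1-\theta_+=\lim_{t\to\infty}\E\big[a(X_t^{-1}Y_t);A_+(t)\big].
\label{eq:theta}
\end{equation}
We also set
\begin{equation}
g=\int_0^\infty\rho e^{-\rho t}p_t(o)\,dt,\qquad b_c=\frac{1+g}2 .
\label{eq:bc}
\end{equation}

\begin{proposition}\label{prop:theta}
The limits~\eqref{eq:theta} exist, and $0<\theta_-\le\theta_+<1$.

(a) Suppose that the walk is transient, and let $\chi>0$ be the probability that $X$ and $Y$ never merge. Then $\Prob(A_-(t))\to\chi\theta_-$ and $\Prob(A_+(t))\to\chi(1-\theta_+)$. Moreover, $\theta_-<\theta_+$ and $\theta_-+\theta_+=2b_c$.

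(b) On lattices of dimension $1$ or $2$, $\theta_-=\theta_+=b_c$.
\end{proposition}

The proof is in Appendix~\ref{app:theta}. In words, $\theta_-$ is the probability that the past behaviour of a non-user at the interface has the same origin as their present one. Likewise, $1-\theta_+$ is the probability that it has the same origin as the behaviour of the AI user facing them. We can now state our main result.

\begin{theorem}\label{thm:weak}
Fix an infinite Cayley graph, $\rho>0$ and $\varepsilon>0$. There is $\beta_0>0$ such that the following holds for every $0<\beta\le\beta_0$.

(a) If $b\le\theta_--\varepsilon$, a lone holdout invades and every finite minority of AI users dies out. If $b\ge\theta_++\varepsilon$, a lone AI user invades and every finite minority of non-users dies out.

(b) If the graph is nonamenable, then $\theta_-<\theta_+$ and
\[
[\theta_-+\varepsilon,\ \theta_+-\varepsilon]\subset\Lambda\subset(\theta_--\varepsilon,\ \theta_++\varepsilon).
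\]

(c) If the graph is a lattice of any dimension, a lone holdout invades for $b\le b_c-\varepsilon$ and a lone AI user invades for $b\ge b_c+\varepsilon$. Hence $\Lambda\subset(b_c-\varepsilon,\ b_c+\varepsilon)$.
\end{theorem}

On the line with nearest neighbours, $b_c=\frac12\big(1+\sqrt{\rho/(\rho+2)}\big)$. For $\rho=0.4$, the default of Ref.~\cite{lambiotte}, the well-mixed window at weak selection is $0.29<b<1$. On the line, the square lattice and the cubic lattice, it is replaced by the single values $b_c\simeq0.70$, $0.67$ and $0.66$. On every lattice, $b_c\to\frac12$ as $\rho\to0$.

\subsection{An interface inequality decides the outcome outside the window}

We prove part (a). Start the neutral model from any finite perturbation, and put
\[
I(t)=\E_0D_t,\qquad J(t)=\E_0Q_t,\qquad \Phi_t(x)=\E_0\sum_yh_t(y)\big(1-h_t(yx)\big).
\]
Let $\tau_xh(y)=h(yx)$. Since $h_t$ or $1-h_t$ has finite support, $\Phi_t(x)=\frac12\E_0\|h_t-\tau_xh_t\|^2$, in the norm of $\ell^2$. The symmetry $p_r(y)=p_r(y^{-1})$ gives, for every vertex $y$,
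\begin{equation}
\|(I-\tau_x)P_r\delta_y\|^2=2\,[p_{2r}(o)-p_{2r}(x)].
\label{eq:norm}
\end{equation}
By Eq.~\eqref{eq:sde}, $h_t=P_th_0+\int_0^tP_{t-r}\,dM_r$, and the quadratic variations of the coordinates of $M$ grow at total rate $2D$. We apply $I-\tau_x$, take the mean square and discard the deterministic term, which is nonnegative:
\[
\Phi_t(x)\ge2\int_0^tI(t-r)\,[p_{2r}(o)-p_{2r}(x)]\,dr .
\]
With hats denoting Laplace transforms at $\alpha>0$, this becomes
\begin{equation}
\hat\Phi(x)\ge a_\alpha(x)\,\hat I,\qquad a_\alpha(x)=\int_0^\infty e^{-\alpha t/2}[p_t(o)-p_t(x)]\,dt .
\label{eq:key}
\end{equation}
The factor $a_\alpha$ does not depend on the perturbation, and it increases to $a$ as $\alpha\downarrow0$.

Next, trace the three lineages of each tie from time $t+t_1$ back to time $t$. On $A_-(t_1)$, the remembered behaviour of the non-user equals their present one. We keep only this event and sum over ties, using translation invariance. This gives the first of the inequalities
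\[
J(t+t_1)\ge\E\big[\Phi_t(X_{t_1}^{-1}Y_{t_1});A_-(t_1)\big],\qquad
(I-J)(t+t_1)\ge\E\big[\Phi_t(X_{t_1}^{-1}Y_{t_1});A_+(t_1)\big].
\]
The second follows in the same way from Eq.~\eqref{eq:skill} for $1-s_i$. By Eq.~\eqref{eq:key},
\[
\hat J\ge e^{-\alpha t_1}\E\big[a_\alpha(X_{t_1}^{-1}Y_{t_1});A_-(t_1)\big]\,\hat I,
\]
and similarly for $\hat I-\hat J$. Choosing $t_1$ large and then $\alpha$ small, we obtain, for all finite perturbations at once,
\begin{equation}
(\theta_--\varepsilon/2)\,\hat I\le\hat J\le(\theta_++\varepsilon/2)\,\hat I .
\label{eq:sandwich}
\end{equation}

To pass to a bounded time, we use
\[
e^{-2t}D_0\le I(t)\le k(1+2t)D_0 .
\]
The lower bound counts the ties at which neither agent has copied anyone. For the upper bound, $I(t)=\E\Phi_0(X_t^{-1}Y_t)$. The function $\Phi_0$ is subadditive and is at most $kD_0$ on generators, and the mean distance between $X_t$ and $Y_t$ is at most $1+2t$.

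Let $b\le\theta_--\varepsilon$. These bounds, $0\le J\le I$ and Eq.~\eqref{eq:sandwich} give constants $c,T>0$, independent of the perturbation, such that $\int_0^Te^{-\alpha t}(J-bI)dt\ge2cD_0$. Put $H(t)=\int_0^t\E(Q_r-bD_r)dr$. For small $\beta$, Lemma~\ref{lem:local} gives
\[
cD_0\le\int_0^Te^{-\alpha t}H'(t)\,dt=e^{-\alpha T}H(T)+\alpha\int_0^Te^{-\alpha t}H(t)\,dt\le\max_{t\le T}H(t).
\]
By Eq.~\eqref{eq:drift} and Lemma~\ref{lem:criterion}, minorities of non-users invade and minorities of AI users die out. For $b\ge\theta_++\varepsilon$, the same argument applies to $bI-J$. \qed

\subsection{Expansion keeps the window open, lattices close it}

For $\theta_-<b<\theta_+$, a minority can grow only if distinct lineages often land in it together. On a nonamenable graph, it disperses too quickly for this to happen.

To prove part (b), put $\gamma=1-\|P\|>0$, so that $\|P_t\|\le e^{-\gamma t}$ and the walk is transient. For a minority of $n_0$ non-users, tracing lineages back to time $0$ gives
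\begin{align*}
I(t)&=n_0\Prob(X_t\ne Y_t)-\sum_i\E\big[h_0(iX_t)h_0(iY_t);X_t\ne Y_t\big],\\
J(t)&\le n_0\big[\Prob(A_-(t))+e^{-\rho t}\big]+\sum_i\E\big[h_0(iX_t)h_0(iZ_t);A_0(t)\big].
\end{align*}
Replacing the unmerged lineages by independent walks can only increase the two sums. Each is then at most $\|P_th_0\|\,\|h_0\|\le e^{-\gamma t}n_0$. By Proposition~\ref{prop:theta},
\[
J(t)-bI(t)\le n_0\,[\chi(\theta_--b)+o(1)]\qquad(t\to\infty),
\]
uniformly in the perturbation. Also $J\le I\le n_0$ at all times. For $b\ge\theta_-+\varepsilon$ and a large fixed $T$, we thus have $\int_0^T(J-bI)dt\le-n_0\le-D_0$. For small $\beta$, Lemma~\ref{lem:local} gives $\E n_T-n_0\le-\beta D_0$, and the minority dies out by Lemma~\ref{lem:criterion}.

For a minority of AI users, we bound $I-J$ in the same way, using $1-h_0$, the event $A_+$ and the pair $(Y,Z)$. This gives $bI-J\le n_0[\chi(b-\theta_+)+o(1)]$, and hence extinction for $b\le\theta_+-\varepsilon$. Together with part (a), this proves part (b). \qed

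For $d\le2$, part (c) follows from part (a) and Proposition~\ref{prop:theta}(b). For $d\ge3$ we have $\theta_-<\theta_+$, as on a tree, but a minority can form a droplet whose surface is small compared with its volume. Where non-users have local density $y$, selection changes this density at rate $\beta f(y)$, with
\begin{equation}
f(y)=2\chi\,y(1-y)\big[\theta_-+(\theta_+-\theta_-)y-b\big],\qquad \int_0^1f(y)\,dy=\frac\chi3\,(b_c-b).
\label{eq:f}
\end{equation}
The sign of the integral decides whether a large droplet grows. Appendix~\ref{app:droplet} proves this for the stochastic dynamics, and completes the proof of part (c).

\section{What decides the outcome on a finite expander?}\label{sec:finite}

We now consider any connected network of $N$ agents with degrees at most $k$ and spectral gap at least $\gamma$, the gap being the smallest nonzero eigenvalue of $I-P$. We also allow exploration: each agent redraws their behaviour uniformly at rate $\mu$. Let $\nu_i\propto\deg(i)$ be the stationary law of the walk. Then $y=\sum_i\nu_ih_i$ is one minus the degree-weighted adoption.

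Choose an oriented tie $(i,j)$ uniformly. Start $X$ at $i$, $Y$ at $j$, and $Z$ at $i$ after the delay $U$. With all events evaluated at time $\log N$, define
\begin{equation}
\chi=\Prob(X\ne Y),\qquad\theta_-=\Prob(A_-)/\chi,\qquad\theta_+=1-\Prob(A_+)/\chi,\qquad y^*=\frac{b-\theta_-}{\theta_+-\theta_-}.
\label{eq:finite}
\end{equation}

\begin{theorem}\label{thm:finite}
Fix $k$, $\gamma>0$ and $\rho>0$. There is $w>0$ such that $\theta_+-\theta_-\ge w$ on all sufficiently large networks of this kind. For every $\varepsilon>0$ there is $\beta_0>0$, and for every $0<\beta\le\beta_0$ there are $\mu_0,c,t_0,N_0>0$, with the following property. Let $N\ge N_0$, $0\le\mu\le\mu_0$ and $b\in[\theta_-,\theta_+]$. Whatever the initial skills and the positions of the non-users, with probability at least $1-e^{-cN}$:

(a) if $y_0\le y^*-\varepsilon$, then $y_t\le\varepsilon$ for all $t_0\le t\le e^{cN}$;

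(b) if $y_0\ge y^*+\varepsilon$, then $y_t\ge1-\varepsilon$ for all $t_0\le t\le e^{cN}$.
\end{theorem}

The proof is in Appendix~\ref{app:finite}. None of the constants depends on $N$. A temporary rise of $b$ that pushes $y$ below $y^*-\varepsilon$ is thus remembered for an exponentially long time. Random regular graphs of degree $k\ge3$ satisfy the hypotheses with high probability~\cite{friedman}.

Reference~\cite{lambiotte} finds, at $\beta=0.8$, that the outcome depends on who holds the skill. Theorem~\ref{thm:finite} shows that on expanders this dependence, and any dependence on the location of non-users, is confined to a neighbourhood of $y^*$ that shrinks with $\beta$.

\section{Discussion}

Skill erosion supplies a positive feedback, but the network decides whether this feedback makes a state immune to small minorities. At weak selection, expansion disperses every small group of holdouts before its members can sustain one another's skill. On a lattice they can remain together, and one holdout has a chance of founding a lasting minority whenever $b$ is below $b_c$. The same geometry helps AI users. When skills adapt slowly, a tool little more than half as good as an expert can invade a lattice of experts. Local contacts thus make return easier, and also make an inferior tool harder to keep out.

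Our results have limits. Theorems~\ref{thm:weak} and~\ref{thm:finite} require weak selection, and we have not estimated $\beta_0$. We do not exclude a window on lattices at strong selection. For $d\ge3$ and $\theta_-<b<\theta_+$, we prove that the favoured minority invades, which rules out lock-in, but we do not prove that the other minority dies out. On amenable Cayley graphs other than lattices, we have only the bounds of Theorems~\ref{thm:any} and~\ref{thm:weak}(a), and whether the window always collapses there is open. Crowding breaks monotonicity, and unequal rates of learning and erosion break the linear formula~\eqref{eq:skill}, so that both would need further ideas.

\appendix

\section{Locality and the criterion for invasion}\label{app:local}

Fix $T$ and an agent $i$. Go backwards from time $T$, starting with the set $\{i\}$, and add $y$ whenever a clock $(x,y)$ with $x$ in the set rings. The trajectory of $i$ on $[0,T]$ is determined by the rings encountered and the initial states in this \emph{influence set}. The number of these rings is dominated by a Yule process of rate $2$, and has finite moments. Counting time-ordered chains of rings shows that the set reaches distance $m$ with probability at most $\omega(m)=(2T)^m/m!$. This constructs the process on infinite networks, and shows that finite perturbations remain finite.

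Call a ring \emph{sensitive} if $|\xi-\frac12|\le\beta/2$. Other rings act as they do for $\beta=0$, and marks are independent of the times of the rings. Hence
\begin{equation}
\Prob(\text{the trajectory of $i$ on $[0,T]$ differs from the neutral one})\le C_T\beta .
\label{eq:couple}
\end{equation}
With exploration, the bound becomes $C_T(\beta+\mu)$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
At most $2kD_0$ agents initially have a neighbour with the other behaviour. Let $d_i$ be the distance from $i$ to these agents. As $\omega$ decays faster than any exponential,
\[
\sum_i\big[\omega(d_i)+\omega(d_i)^{1/2}\big]\le CD_0 .
\]
Agent $i$ can switch only if its influence set reaches distance $d_i$. A tie $(i,j)$ can therefore contribute to $D_t$ or $Q_t$, for any $\beta$, only on an event of probability at most $\omega(d_i)+\omega(d_j)$ that is determined by the times of the rings. This proves the first bound. By the Cauchy--Schwarz inequality, the probability that this event occurs and that a sensitive ring is encountered is at most $C\beta[\omega(d_i)+\omega(d_j)]^{1/2}$. This proves the third bound.

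For the variance, $|\operatorname{Cov}(h_i(t),h_j(t))|\le\omega(d_i)$. Let $m=\lfloor\operatorname{dist}(i,j)/2\rfloor$. Setting each of $h_i(t)$ and $h_j(t)$ to zero when its influence set reaches distance $m$ makes them independent, so the covariance is also at most $4\omega(m)$ in absolute value. The geometric mean of the two bounds, summed over $i$ and $j$, is at most $CD_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
In the first case, run the process from its current state for the first duration $t$ at which $\E n_t-n_0=cD_0$, and repeat. By Eq.~\eqref{eq:drift} and Lemma~\ref{lem:local}, these durations are bounded below while the minority is nonempty. After $m$ steps, its size is $n_0+V_m+M_m$. Here $V_m$ is $c$ times the sum of the values of $D$ at the beginning of the steps, and $M_m$ is a martingale with $\langle M\rangle_m\le(C/c)V_m$. Extinction requires $-M_m\ge n_0+(c/C)\langle M\rangle_m$ for some $m$.

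The Dubins--Savage inequality~\cite{dubins} states that a martingale started at $0$ ever reaches $u+v\langle M\rangle_m$ with probability at most $1/(1+uv)$, for $u,v>0$. Extinction thus has probability at most $1/(1+cn_0/C)<1$.

In the second case, the same construction, with $-cD_0$, gives a nonnegative supermartingale. The values of $D$ at the beginning of the steps then have a sum of mean at most $n_0/c$. As $D\ge1/k$ until extinction, the number of steps before extinction is almost surely finite.
\end{proof}

\section{Values of the thresholds}\label{app:theta}

We prove Proposition~\ref{prop:theta}.

\paragraph{Existence.} The average of $p_t(o)-p_t(v)$ over generators is $-\partial_tp_t(o)$, and $p_t(o)\to0$. The average of $a(v)$ is therefore $1$. By Eq.~\eqref{eq:norm}, $\sqrt a$ is subadditive and positive away from $o$. Hence $a(x)\le k\operatorname{dist}(o,x)^2$. Integrating the heat equation gives $(P-I)a=\delta_o$, and $a(x)=a(x^{-1})$. Writing $a(x,y)=a(x^{-1}y)$, it follows that $a$ evaluated on any two of the lineages is a martingale, which vanishes once they merge.

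The martingale $a(X_t,Y_t)$ has mean $1$, and the events $\{Z_t=X_t\}$ and $\{Z_t=Y_t\}$ persist once they occur. The two expectations in Eq.~\eqref{eq:theta} are therefore nondecreasing, and they are positive for $t>0$. The event $U>t$ contributes $e^{-\rho t}$ to the mean, so that
\begin{equation}
\theta_+-\theta_-=\lim_{t\to\infty}\E[a(X_t,Y_t);A_0(t)]\ge0 .
\label{eq:width}
\end{equation}

\paragraph{Midpoint.} After time $U$, the difference $\Delta_t=a(Z_t,Y_t)-a(Z_t,X_t)$ is a martingale. As $Y_U$ has the law of $X_U$ followed by one more step,
\[
\E\Delta_U=\E[(P-I)a(X_U)]=\Prob(X_U=o)=g .
\]
Now $\Delta_t$ equals $a(X_t,Y_t)$ on $A_-(t)$, equals $-a(X_t,Y_t)$ on $A_+(t)$, and vanishes when $X_t=Y_t$. We conclude that $\theta_--(1-\theta_+)=g$, provided that
\begin{equation}
\E[\Delta_t;A_0(t)]\to0 .
\label{eq:rest}
\end{equation}

\paragraph{Transient graphs.} Let $G(x)=\int_0^\infty p_t(x)dt$. Two independent walks from $x$ and $y$ spend a mean time $G(x^{-1}y)/2$ together. By the strong Markov property, they never meet with probability $a(x,y)/G(o)$. This gives $\chi=1/G(o)$ and the limits of $\Prob(A_\pm(t))$. It also shows that $\E[|\Delta_t|;A_0(t)]$ is at most $2G(o)$ times the probability of a merger after time $t$. There are at most two mergers, so Eq.~\eqref{eq:rest} holds.

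It remains to show that, with positive probability, there is no merger at all. With positive probability, $X$ first steps to a vertex other than that of $Y$, and $Z$ is then born at $o$. In a finite connected graph, three indistinguishable tokens can be moved to any three vertices without collisions. A finite sequence of prescribed jumps therefore places the lineages as far apart as we wish. Since $p_t(x)\le p_t(o)$, dominated convergence gives $G(x)\to0$ at infinity, so that distant lineages never meet with probability at least $\frac12$. Hence $\theta_-<\theta_+$.

\paragraph{Lattices with $d\le2$.} We show that, for any three distinct starting points,
\begin{equation}
\E[a(X_t,Y_t);\text{no merger by time }t]\to0 .
\label{eq:recurrent}
\end{equation}
Applied to each pair of lineages from time $U$ onwards, with dominated convergence, this gives Eq.~\eqref{eq:rest} and shows that the limit~\eqref{eq:width} is zero.

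Let $\Prob^*$ be the law of $(X,Y)$ tilted by the martingale $a(X_t,Y_t)$, with $Z$ an independent walk. It suffices to show that $Z$ meets $X$ almost surely under $\Prob^*$. Under this law, $X$ jumps by $v$ at rate $a(u+v)/[ka(u)]$, where $u=X-Y$, and symmetrically for $Y$. The drift of $|X|^2+|Y|^2$ is
\[
\frac2k\sum_v\Big[\Big(\frac{a(u+v)}{a(u)}-1\Big)u\cdot v+\frac{a(u+v)}{a(u)}|v|^2\Big].
\]
It is bounded, because $|a(u+v)-a(u)|\le Ca(u)/|u|$ by the standard asymptotics of the potential kernel~\cite[Sec.~4.4]{lawler}. Hence $\E^*|X_t|^2\le Ct$ for large $t$. The local limit theorem for $Z$ then gives $\Prob^*(Z_t=X_t)\ge ct^{-d/2}$ for large $t$, with $c$ independent of the starting points.

Let $L_t$ be the time that $Z$ and $X$ spend together up to $t$, and let $G_t=\int_0^tp_r(o)dr$, which diverges. We have shown that $\E^*L_t\ge c'G_t$ for large $t$. Conditioning on $X$ and using $p_r(x)\le p_r(o)$ gives $\E^*L_t^2\le2G_t\E^*L_t$. By the second moment inequality, a meeting has probability at least $c'/2$ from every starting configuration. By L\'evy's zero--one law, it has probability one. \qed

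\section{Growth of droplets on lattices}\label{app:droplet}

We prove Theorem~\ref{thm:weak}(c) for $d\ge3$, following the strategy of Ref.~\cite{cdp}.

\paragraph{Local equilibrium.} On any network, start the lineages from a tie $(i,j)$, take $t_1\le t$, and put $\bar h=P_{t-t_1}h_0$. Let the lineages that are distinct at time $t_1$ continue independently. With positions and events evaluated at $t_1$, this gives
\begin{equation}
\E_0F_{ij}(t)=\E\Big[\bar h(X)\big(1-\bar h(Y)\big)\big(\one_{A_-}+\bar h(Z)\one_{A_0}-b\one_{X\ne Y}\big)\Big]
+O\big(e^{-\rho t_1}+\Prob(\text{merger in }(t_1,t])\big).
\label{eq:three}
\end{equation}
On a lattice, for fixed $x$ and $t_1$, the total variation distance between $P_{t-t_1}(x,\cdot)$ and $P_t(i,\cdot)$ tends to zero as $t\to\infty$. We may thus replace each $\bar h$ by $P_th_0(i)$, and then let $t_1\to\infty$. By Proposition~\ref{prop:theta}(a) and Eq.~\eqref{eq:couple},
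\begin{equation}
\big|\E R_T(i)-f(P_Th_0(i))\big|\le\eta(T)+C_T\beta,\qquad\eta(T)\to0\ \text{ as }T\to\infty,
\label{eq:equil}
\end{equation}
uniformly in $i$ and in the initial state.

\paragraph{Deterministic approximation.} Let $u$ solve $\partial_tu=(P-I)u+\beta f(u)$ with $u_0=h_0$. We claim that, for fixed $L,\delta>0$ and uniformly in the initial state,
\begin{equation}
\sup_x\E\big|P_{\delta/\beta}(h_{L/\beta}-u_{L/\beta})(x)\big|\to0\qquad(\beta\to0).
\label{eq:hydro}
\end{equation}
Fix $T$, and for $t\le L/\beta$ put $\zeta(t)=\sup_x\E|P_T(h_t-u_t)(x)|$. By Eq.~\eqref{eq:sde},
\[
P_T(h_t-u_t)=\int_0^tP_{T+t-r}\,dM_r+\beta\int_0^tP_{T+t-r}\big(R_r-f(u_r)\big)dr .
\]
At each site, the first term has mean square at most $\eta_1(T)^2=2\int_T^\infty p_{2r}(o)dr$. In the second, times $r\le T$ contribute at most $2\beta T$. For $r>T$, let $\bar R_r$ be the conditional mean of $R_r$ given the history up to $r-T$. The differences $R_r-\bar R_r$ at times more than $T$ apart are uncorrelated, so their contribution has mean square at most $8\beta LT$. Finally, Eq.~\eqref{eq:equil} and $|u_r-P_Tu_{r-T}|\le\beta T$ give
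\[
\E|\bar R_r(x)-f(u_r(x))|\le\eta(T)+C_T\beta+C\zeta(r-T).
\]
Gronwall's lemma yields $\limsup_{\beta\to0}\zeta(L/\beta)\le e^{CL}[\eta_1(T)+L\eta(T)]$. Since $P_{\delta/\beta}=P_{\delta/\beta-T}P_T$, letting $T\to\infty$ proves Eq.~\eqref{eq:hydro}.

\paragraph{One droplet produces two.} By monotonicity, it suffices to treat a fixed $b\in(\theta_-,b_c)$. Then $f$ is a bistable cubic with positive integral. Let $\Sigma$ be the covariance of one step of the walk. We use a theorem of Aronson and Weinberger~\cite[Secs.~5 and 6]{aronson}: there are $K,\delta,c>0$ and a smooth function $0\le\varphi\le1-2\delta$, supported in the ball of radius $K$, such that the solution of
\[
\partial_\tau v=\tfrac12\nabla\!\cdot\Sigma\nabla v+f(v),\qquad v(0,\cdot)=\varphi,
\]
satisfies $\min_{|x|\le3c\tau}v(\tau,x)\to1$ as $\tau\to\infty$.

Put $\ell=\beta^{-1/2}$. Call a state \emph{good at $z$} if $P_{\delta/\beta}h\ge1-\delta$ within Euclidean distance $K\ell$ of $z$. Suppose that the initial state is good at $0$. As $|f|\le1$, we have $u_{\delta/\beta}(x)\ge\varphi(x/\ell)$. By Taylor expansion, $v(\beta t,x/\ell)$ solves the equation for $u$ up to an error $O(\beta^{3/2})$. The comparison principle and Gronwall's lemma then give $u_{L/\beta}(x)\ge v(L-\delta,x/\ell)-o(1)$ as $\beta\to0$. For $L$ large and then $\beta$ small, it follows that
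\begin{equation}
P_{\delta/\beta}u_{L/\beta}\ge1-\delta/4\quad\text{within distance $K\ell$ of }z_\pm=(\pm\lfloor cL\ell\rfloor,0,\dots,0).
\label{eq:target}
\end{equation}

We now localise. Let $(\tilde h,\tilde s)\le(h,s)$ be the process in which all agents outside the cube $[-C_1L\ell,C_1L\ell]^d$ are frozen at $(0,0)$. The force $R$ is Lipschitz in the local variables. Inside the cube, $\Delta_h=\E(h-\tilde h)$ and $\Delta_s=\E(s-\tilde s)$ therefore obey
\[
\partial_t\Delta_h\le(P-I)\Delta_h+C\beta(I+P)(\Delta_h+\Delta_s),\qquad\partial_t\Delta_s=\rho(\Delta_h-\Delta_s),
\]
and vanish at time $0$. Consider
\[
\psi_t(x)=\sum_{m=1}^d\sum_\pm\exp\big(C_2\beta t\pm x_m/\ell-C_1L\big).
\]
It is at least $1$ outside the cube, and $(P-I)\psi\le C'\beta\psi$ because the steps are symmetric. For a large constant $C_2$, the pair $(\psi,\psi)$ is thus a supersolution of this cooperative system, and $\Delta_h\le\psi$. Take $C_1=2C_2+2c+1$. For large $L$, we obtain $P_{\delta/\beta}\Delta_h\le2de^{-L}$ at time $L/\beta$ on the two balls of Eq.~\eqref{eq:target}.

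For every configuration, $P_{\delta/\beta}h$ is Lipschitz with constant $C/(\ell\sqrt\delta)$. To show that $\tilde h_{L/\beta}$ is good at $z_\pm$, it thus suffices to check the bound $1-3\delta/4$ at a set of points whose number depends on $K$ and $\delta$, but not on $L$ or $\beta$. By Eqs.~\eqref{eq:hydro} and~\eqref{eq:target} and Markov's inequality, this fails with probability at most $C_3[e^{-L}+o(1)]$, where $C_3$ is independent of $L$ and $\beta$.

\paragraph{Survival.} A good site therefore produces two good sites a time $L/\beta$ later, through an event determined by the state and the clocks in its cube. Its probability is as close to one as we wish, for $L$ large and then $\beta$ small. In units of the spacing $\lfloor cL\ell\rfloor$, the size of the cubes is bounded independently of $L$ and $\beta$. The comparison theorem with oriented percolation~\cite[Theorems~4.1 and 4.3]{durrett} states that, in this situation, a state with a good site has good sites at all later steps with positive probability.

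A lone holdout converts any prescribed finite ball with positive probability, and thereby creates a good site. It therefore invades. For $b\in(b_c,\theta_+)$, the same proof applies to $(1-h,1-s)$, whose reaction term $-f(1-\cdot)$ has positive integral. \qed

\section{Finite expanders}\label{app:finite}

We prove Theorem~\ref{thm:finite}. Constants may depend on $k$, $\gamma$ and $\rho$, but not on the network.

\paragraph{Late mergers and the width of the window.} The spectral gap gives $P_r(i,j)\le k/N+\sqrt k\,e^{-\gamma r}$. This also bounds the probability that independent versions of two lineages are together at time $r$. After meeting, they stay together for a unit of time with probability at least $e^{-2}$. Integrating over $r$,
\begin{equation}
\Prob(\text{merger in }(t_1,\log N])\le C\big(e^{-\gamma t_1}+N^{-1}\log N\big),
\label{eq:late}
\end{equation}
from any starting points. Walks at a large distance $m$ are unlikely to meet before a fixed time $t_1$. Hence there is $m$ such that, for large $N$, three lineages at mutual distances at least $m$ have no merger during a time $\log N$ with probability at least $\frac12$.

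At least half of the oriented ties $(i,j)$ have $\deg(i)\ge2$. For large $N$, a geodesic of length $2m$ starts at $i$. As in Appendix~\ref{app:theta}, a bounded number of prescribed jumps moves the lineages, without collision, to its two ends and its midpoint. Thus $\chi(\theta_+-\theta_-)\ge\Prob(A_0)\ge w$ for some $w>0$.

\paragraph{One step.} Define $f$ by Eq.~\eqref{eq:f} with the constants~\eqref{eq:finite}, so that $f(y)=2\chi(\theta_+-\theta_-)y(1-y)(y-y^*)$. By reversibility of the walk, $y$ has drift $2\beta\sum\nu_ip_{ij}F_{ij}+\mu(\frac12-y)$. We average Eq.~\eqref{eq:three} over ties, with $t_1=t/2$. Each lineage has law $\nu$, and $\bar h$ is within $e^{-\gamma t/2}$ of $y_0$ in $L^2(\nu)$. With Eq.~\eqref{eq:late}, this gives, for some $c_0>0$ and all $t\le\log N$,
\[
2\sum\nu_ip_{ij}\E_0F_{ij}(t)=f(y_0)+O(e^{-c_0t}+N^{-c_0}).
\]
We integrate up to a fixed $T$ and use Eq.~\eqref{eq:couple}. Uniformly in the initial state,
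\begin{equation}
\big|\E y_T-y_0-\beta Tf(y_0)\big|\le C\beta(1+TN^{-c_0})+C_T(\beta^2+\mu).
\label{eq:step}
\end{equation}
We may assume $\varepsilon<1$. Let $\sigma=2w(\varepsilon/4)^3$, a lower bound for $|f|$ at distance at least $\varepsilon/4$ from $0$, $y^*$ and $1$. Choose $T$ large, then $\beta_0\le\varepsilon/(16T)$ small, and then, given $\beta$, choose $\mu_0\le\beta$ small and $N_0$ large. This makes the right-hand side of Eq.~\eqref{eq:step} at most $\beta T\sigma/4$.

\paragraph{Concentration.} Let $E_i$ indicate that the influence set of $i$ reaches distance $m'$, with $m'$ so large that $\omega(m')\le\beta T\sigma/16$. Then $y_T$ lies between $\sum\nu_ih_i(T)(1-E_i)$ and the same sum plus $\sum\nu_iE_i$. Changing the clocks, marks and explorations of one agent changes either sum by at most $C(m')/N$. By McDiarmid's bounded differences inequality~\cite{mcdiarmid}, $|y_T-\E y_T|\le\beta T\sigma/4$ except with probability $e^{-c'N}$. On this event,
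\begin{equation}
|y_T-y_0-\beta Tf(y_0)|\le\beta T\sigma/2 .
\label{eq:block}
\end{equation}
During $[0,T]$, the drift moves $y$ by at most $3\beta T\le\varepsilon/4$. Its martingale part has jumps of size at most $k/N$, at total rate at most $3N$. By the exponential maximal inequality, this part exceeds $\varepsilon/4$ in absolute value with probability at most $e^{-c'N}$, after decreasing $c'$ if necessary.

\paragraph{Iteration.} For small $c$, a union bound shows that these estimates hold in every block of length $T$ up to time $e^{cN}$, with probability at least $1-e^{-cN}$. Suppose that $y_0\le y^*-\varepsilon$, so that $y^*\ge\varepsilon$. By Eq.~\eqref{eq:block}, a block that starts with $y\in[\varepsilon/4,\,y^*-\varepsilon/4]$ lowers $y$ by at least $\beta T\sigma/2$. A block that starts below $\varepsilon/4$ ends below $5\varepsilon/16$. After a time $t_0=T+2/(\beta\sigma)$, the value of $y$ is therefore below $5\varepsilon/16$ at the ends of all blocks, and below $\varepsilon$ in between. This proves (a), and (b) follows in the same way for $1-y$. \qed

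\begin{thebibliography}{99}
\bibitem{liu} G. Liu, B. Christian, T. Dumbalska, M. A. Bakker, and R. Dubey, AI assistance reduces persistence and hurts independent performance, arXiv:2604.04721 (2026).
\bibitem{budzyn} K. Budzy\'n et al., Endoscopist deskilling risk after exposure to artificial intelligence in colonoscopy, Lancet Gastroenterol. Hepatol. \textbf{10}, 896 (2025).
\bibitem{lambiotte} R. Lambiotte, Skill erosion, individual memory and the reversibility of AI adoption, arXiv:2611.04886 (2026).
\bibitem{frigerio} G. Frigerio, S. Caruso, G. Livan, and V. Latora, Modeling the coevolution of human skills and AI adoption, arXiv:2610.24794 (2026).
\bibitem{park} J. Park, M. Kim, and S. Han, The enrichment paradox: Critical capability thresholds and irreversible dependency in human--AI symbiosis, arXiv:2603.24391 (2026).
\bibitem{ellison} G. Ellison, Learning, local interaction, and coordination, Econometrica \textbf{61}, 1047 (1993).
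\bibitem{montanari} A. Montanari and A. Saberi, The spread of innovations in social networks, Proc. Natl. Acad. Sci. U.S.A. \textbf{107}, 20196 (2010).
\bibitem{jonasson} J. Jonasson and J. E. Steif, Amenability and phase transition in the Ising model, J. Theor. Probab. \textbf{12}, 549 (1999).
\bibitem{dallasta} L. Dall'Asta and C. Castellano, Effective surface-tension in the noise-reduced voter model, Europhys. Lett. \textbf{77}, 60005 (2007).
\bibitem{allen} B. Allen, G. Lippner, Y.-T. Chen, B. Fotouhi, N. Momeni, S.-T. Yau, and M. A. Nowak, Evolutionary dynamics on any population structure, Nature \textbf{544}, 227 (2017).
\bibitem{cdp} J. T. Cox, R. Durrett, and E. A. Perkins, Voter model perturbations and reaction diffusion equations, Ast\'erisque \textbf{349} (2013).
\bibitem{coxdurrett} J. T. Cox and R. Durrett, Evolutionary games on the torus with weak selection, Stoch. Process. Appl. \textbf{126}, 2388 (2016).
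\bibitem{coxperkins} J. T. Cox and E. A. Perkins, A complete convergence theorem for the $q$-voter model and other voter model perturbations in two dimensions, arXiv:2310.00812 (2023).
\bibitem{huo} R. Huo and R. Durrett, Latent voter model on locally tree-like random graphs, Stoch. Process. Appl. \textbf{128}, 1590 (2018).
\bibitem{lieberman} E. Lieberman, C. Hauert, and M. A. Nowak, Evolutionary dynamics on graphs, Nature \textbf{433}, 312 (2005).
\bibitem{kesten} H. Kesten, Full Banach mean values on countable groups, Math. Scand. \textbf{7}, 146 (1959).
\bibitem{liggett} T. M. Liggett, \emph{Interacting Particle Systems} (Springer, New York, 1985), Chap.~V.
\bibitem{friedman} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Am. Math. Soc. \textbf{195}, no.~910 (2008).
\bibitem{dubins} L. E. Dubins and L. J. Savage, A Tchebycheff-like inequality for stochastic processes, Proc. Natl. Acad. Sci. U.S.A. \textbf{53}, 274 (1965).
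\bibitem{lawler} G. F. Lawler and V. Limic, \emph{Random Walk: A Modern Introduction} (Cambridge University Press, Cambridge, 2010).
\bibitem{aronson} D. G. Aronson and H. F. Weinberger, Multidimensional nonlinear diffusion arising in population genetics, Adv. Math. \textbf{30}, 33 (1978).
\bibitem{durrett} R. Durrett, Ten lectures on particle systems, in \emph{Lectures on Probability Theory}, Lecture Notes in Mathematics Vol.~1608 (Springer, Berlin, 1995), p.~97.
\bibitem{mcdiarmid} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics} (Cambridge University Press, Cambridge, 1989), p.~148.
\end{thebibliography}

\end{document}
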